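# Computing Certificates of Strictly Positive Polynomials by Averkov's Construction Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averkov's construction subtracts an explicit element $h_N$ of a quadratic module from a polynomial $f$ that is positive on the associated semialgebraic set. It is used to make $f-h_N$ positive on a larger set, and a second method then finishes the certificate. We determine the sets of generators for which no second method is needed, because $f-h_N$ is already a sum of squares.

The criterion does not involve $f$: the generators $g_i$ must define a proper map, and for some constant $M$ the power sums $\sum_i(M-g_i)^{2N+1}$ must eventually be sums of squares. When it holds, we bound $N$, optimally in the worst case up to a logarithm. A Positivstellensatz for power sums of forms reduces the criterion to a sign test on leading forms, apart from a boundary case. We analyze that case for one generator and for polytopes, and give a generator for which the second method cannot be omitted.

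## 1. Introduction

Let $G=\{g_1,\dots,g_s\}$ be a set of polynomials in $\mathbb R[X]=\mathbb R[x_1,\dots,x_n]$, and let $\mathrm S(G)$ be the set where all of them are non-negative. A *certificate* of $f$ is an identity $f=\sigma_0+\sum_i\sigma_ig_i$ in which every $\sigma_i$ is a sum of squares. The polynomials with a certificate form the quadratic module $\mathrm{QM}(G)$, which is *Archimedean* if it contains some $R-\|X\|^2$. In that case every $f>0$ on $\mathrm S(G)$ has a certificate (Putinar, 1993).

Following Schweighofer (2005), Averkov (2013) used the polynomial

$$h_N=\sum_{i=1}^s\left(\frac{g_i-\gamma}{\gamma+\epsilon}\right)^{2N}g_i \tag{1}$$

to make $f-h_N$ positive on a prescribed compact set. Shang, Castellanos Joo, Mou and Kapur (2025) extended this to all of $\mathbb R^n$ for a suitable single generator. They then obtain a certificate from the perturbation of Lasserre (2007), by solving a semidefinite program. In the bivariate example of their Section 6 this last step is never reached, since Averkov's step already returns a sum of squares. This suggests the question:

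> For which $G$ is $f-h_N$ a sum of squares for every $f>0$ on $\mathrm S(G)$ and all large $N$?

We call such a set *Averkov-complete* (Definition 2.2). For these sets, (1) is a closed formula for the multipliers $\sigma_1,\dots,\sigma_s$.

**Contributions.** Theorem 4.2 answers the question for arbitrary $G$. The set is Averkov-complete if and only if $\sum_ig_i^2$ tends to infinity with $\|x\|$ and, for some $M$, the polynomials $\sum_i(M-g_i)^{2N+1}$ are sums of squares for all large $N$. The theorem also bounds $N$ in terms of Averkov's parameters $\mu$ and $\epsilon$.

To apply the criterion, we prove a Positivstellensatz for sums $\sum_ia_iv_i^{2N}$ of forms (Theorem 5.1). Its consequences and the boundary cases are treated in Section 6.

- Let $\bar g_i$ be the component of $g_i$ of degree $\max_j\deg g_j$. Then $G$ is Averkov-complete if $\max_i\bar g_i+\min_i\bar g_i$ is negative on the unit sphere. It is not Averkov-complete if this function is positive somewhere.
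- A single generator $g$ is Averkov-complete exactly when $g\to-\infty$ at infinity and some odd power of $1+\max g-g$ is a sum of squares.
- A linear description of a polytope is Averkov-complete exactly when its list of gradients is centrally symmetric.
- Every finitely generated Archimedean quadratic module has one explicit sequence of multipliers that certifies all strictly positive polynomials.

**Related work.** The closest earlier result is due to Muramatsu, Waki and Tunçel (2013). They subtract a polynomial like (1) and obtain a sum of squares after *adding* the perturbation $\delta(1+\sum_j(x_j/b)^{2r})$ of Lasserre and Netzer (2007). Our question is when no such term is needed. Klep, Magron and Schötz (2026) give degree bounds for related perturbations. Roebers, Vera and Zuluaga (2021) obtain multipliers that are univariate in the $g_i$, together with a multivariate multiplier for an added ball constraint. We know of no earlier criterion for (1) to be a certificate.

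For unrestricted multipliers, optimal degree bounds were announced by Taveira Blomenhofer et al. (2026); see also Zhao and Gan (2026). Their degrees are lower than ours, and Example 4.3 shows that (1) cannot attain them. Our estimate uses the known device of approximating a square root and absorbing the error, as in Bach and Rudi (2023) and Gribling, de Klerk and Vera (2025).

The one-term case of Theorem 5.1 is due to Scheiderer (2012), extending Reznick (1995). Non-negative polynomials none of whose odd powers is a sum of squares are called *stubborn*. They are studied by Blekherman, Kozhasov and Reznick (2024) and by Baldi et al. (2026).

## 2. Preliminaries

### 2.1. Sums of squares and quadratic modules

Let $\Sigma$ be the set of sums of squares, and write $p\preceq q$ if $q-p\in\Sigma$. Such relations may be added, and they may be multiplied by elements of $\Sigma$. Non-negative univariate polynomials and non-negative binary forms are sums of squares. So a globally valid inequality between univariate polynomials, or between binary forms of equal degree, becomes a relation $\preceq$ when polynomials are substituted for the variables. We call this *substitution*.

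We use the following classical results.

**Theorem 2.1.**

1. (Krivine, 1964; Stengle, 1974.) *If $b\in\mathbb R[X]$ is positive on $\mathbb R^n$, then $pb=1+q$ for some $p,q\in\Sigma$.*
2. (Schmüdgen, 1991; Putinar, 1993.) *Let $A$ be a finitely generated $\mathbb R$-algebra with set of real points $V$, and let $\mathcal M\subseteq A$ be a finitely generated quadratic module. Suppose that $\{b\ge0\}\subseteq V$ is compact for some $b\in\mathcal M$. Then $\mathcal M$ contains every element that is strictly positive on the non-negative set of $\mathcal M$.*

We also need an elementary inequality. For real $a,b$ with $a+b\ge0$,

$$a^{2N+1}+b^{2N+1}\ \ge\ \tfrac{a+b}{2}\,\max\left\{|a|,|b|,\tfrac{a+b}{2}\right\}^{2N}. \tag{2}$$

Indeed, we may assume $a\ge|b|$. The left side is then at least $a^{2N+1}$ if $b\ge0$, and at least $(a+b)a^{2N}$ if $b<0$.

### 2.2. Averkov's polynomial

Throughout, $\gamma>0$ and $0<\epsilon\le1$. Put

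$$u_i=\frac{g_i-\gamma}{\gamma+\epsilon},\qquad W_N=1+\sum_{i=1}^su_i^{2N},\qquad P_{M,N}=\sum_{i=1}^s(M-g_i)^{2N+1}.$$

Thus $h_N=\sum_iu_i^{2N}g_i$. For a real variable $t$, we write $u=(t-\gamma)/(\gamma+\epsilon)$.

**Definition 2.2.** The set $G$ is *proper* if $\sum_ig_i(x)^2\to\infty$ as $\|x\|\to\infty$. It is *Averkov-complete* if $\mathrm S(G)$ is compact and some $\gamma$ has the following property: for every $f>0$ on $\mathrm S(G)$ there is an $\epsilon$ such that $f-h_N\in\Sigma$ for all sufficiently large $N$.

## 3. Extending the Lasserre–Netzer perturbation to the generators

In this section $G$ is proper and $\gamma$ is fixed. We show that a small multiple of $\sum_iu_i^{2N}$ turns $f$ into a sum of squares. No Archimedean hypothesis is used.

### 3.1. Bounding polynomials by powers of the generators

The first lemma is the argument of Berr and Wörmann (2001), in the non-compact form of Marshall (2001). We include the proof.

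**Lemma 3.1.** *Let $z=1+\sum_ig_i^2$. Then $\|X\|^2\preceq cz^m$ for some $c>0$ and $m\ge1$.*

*Proof.* The function $r\mapsto\sup\{\|x\|^2: z(x)\le r\}$ is finite, non-decreasing and semialgebraic for $r\ge\min z$, so it grows at most polynomially. Hence $b-\|X\|^2>0$ on $\mathbb R^n$ for some $b=c_1z^{m_1}$. Theorem 2.1(1) gives $p(b-\|X\|^2)=1+q$ with $p,q\in\Sigma$, and therefore

$$(1+q)(b-\|X\|^2)\in\Sigma.$$

Since $\pm X^\alpha\preceq1+X^{2\alpha}$, we have $q\preceq c_2(1+\|X\|^2)^l$ for some $c_2>0$ and $l$. Put $a=c_2(1+b)^l$. Factoring $(1+b)^l-(1+\|X\|^2)^l$ shows that $a-q\in\Sigma+\Sigma\cdot(b-\|X\|^2)$. Thus $(1+q)(a-q)\in\Sigma$, and

$$(1+a/2)^2-(1+q)=(1+q)(a-q)+(q-a/2)^2\in\Sigma.$$

It follows that $\|X\|^2\preceq(1+q)\|X\|^2\preceq(1+q)b\preceq(1+a/2)^2b$. The last term is a polynomial in $z$ with non-negative coefficients, and $1\preceq z$. ∎

**Lemma 3.2.** *There are a cube $B=[-\rho,\rho]^n$ and an integer $m$, depending only on $G$ and $\gamma$, such that*

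$$\pm q\ \preceq\ 4^n(\Delta+1)^n\,\|q\|_B\,W_N$$

*whenever $\deg q\le\Delta$ and $N\ge m\Delta$. Here $\|q\|_B=\max_B|q|$.*

*Proof.* Put $u_0=1$ and $\overline W_a=W_a/(s+1)$. By substitution,

$$(s+1)W_{a+b}-W_aW_b=\sum_{0\le i<j\le s}(u_i^{2a}-u_j^{2a})(u_i^{2b}-u_j^{2b})\in\Sigma.$$

So $\overline W_a\overline W_b\preceq\overline W_{a+b}$. Also $\overline W_a\preceq W_N$ for $a\le N$, because $u_i^{2a}\preceq1+u_i^{2N}$.

We have $g_i^2\preceq2\gamma^2+2(\gamma+1)^2u_i^2$. Lemma 3.1 therefore gives $4\|X\|^2\preceq\rho^2\overline W_m$, with $\rho$ and $m$ independent of $\epsilon$. For $|\beta|\le\Delta$ we obtain

$$(2X/\rho)^{2\beta}\preceq\|2X/\rho\|^{2|\beta|}\preceq\overline W_{m|\beta|}\preceq W_N.$$

The Chebyshev polynomials satisfy $T_a(t)^2\le1+(2t)^{2a}$ on $\mathbb R$. Hence, for $|\alpha|\le\Delta$, the product $T_\alpha=\prod_jT_{\alpha_j}(x_j/\rho)$ satisfies

$$T_\alpha^2\preceq\prod_j\left(1+(2x_j/\rho)^{2\alpha_j}\right)\preceq2^nW_N,\qquad \pm T_\alpha\preceq\tfrac12(1+T_\alpha^2)\preceq2^nW_N.$$

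The expansion of $q$ in the $T_\alpha$ has at most $(\Delta+1)^n$ terms. By orthogonality, each coefficient has absolute value at most $2^n\|q\|_B$. ∎

### 3.2. Estimation of the parameter $N$

Fix this cube $B$. A pair $(\mu,\epsilon)\in(0,1]^2$ is *admissible* for $f$ if

$$f\ge\mu\quad\text{on}\quad B_\epsilon=\{x\in B: g_i(x)\ge-2\epsilon\text{ for all }i\}.$$

These are the parameters in Averkov's lemma. Admissible pairs exist whenever $f>0$ on $\mathrm S(G)$, because the compact sets $B_\epsilon$ decrease to $B\cap\mathrm S(G)$. Put

$$d=\max\{1,\deg f\},\qquad F=\max\{1,\|f\|_B\},\qquad \Theta=\frac{dF}{\mu}+\frac1\epsilon\ \ge2.$$

**Lemma 3.3.** *Let $0<\eta\le\frac12$ and $\Lambda\ge1$. There is a univariate polynomial $\pi_\eta$ of degree at most $3\Lambda/\eta$ such that $|\pi_\eta|\le8\Lambda/\eta$ on $[-1,1]$ and*

$$\left|\pi_\eta(y)^2-|y|\right|\le18\eta^{-2}e^{-\Lambda}\qquad\text{for }\eta\le|y|\le1.$$

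*Proof.* The ellipse through $0$ with foci $\eta^2$ and $1$ is the Bernstein ellipse of $[\eta^2,1]$ with parameter $\zeta=(1+\eta)/(1-\eta)\ge e^{2\eta}$. Inside it, $z^{1/4}$ is holomorphic and bounded by $2$. By Bernstein's estimate (Trefethen, 2013, Theorem 8.1), its $k$-th Chebyshev coefficient on $[\eta^2,1]$ has absolute value at most $4\zeta^{-k}$.

Let $\Pi$ be the partial sum of degree $l=\lceil\Lambda/\eta\rceil$. Its error on $[\eta^2,1]$ is at most $4\zeta^{-l}/(\zeta-1)\le2\eta^{-1}e^{-2\Lambda}$. The $k$-th shifted Chebyshev polynomial is bounded by $\zeta^k$ on the closed ellipse, so $|\Pi|\le4(l+1)\le8\Lambda/\eta$ on $[0,1]$. Take $\pi_\eta(y)=\Pi(y^2)$. The error of its square is at most $(9\Lambda/\eta)\cdot2\eta^{-1}e^{-2\Lambda}\le18\eta^{-2}e^{-\Lambda}$. ∎

**Theorem 3.4.** *There is a constant $C=C(G,\gamma)$ such that, for every $f$, every admissible $(\mu,\epsilon)$ and every $N\ge C\Theta\log\Theta$,*

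$$f+\frac1{4\Theta}\sum_{i=1}^su_i^{2N}\ \succeq\ \frac\mu4.$$

*Proof.* We first write $f-\mu/2$ as a square plus an error that is small on $B_\epsilon$. We then construct a univariate cutoff, and finally use it to bound the error by a small multiple of $W_N$.

Let $\Lambda\ge1$, $Z=\Lambda\Theta$ and $\tau=e^{-\Lambda}$. All implied constants depend only on $G$ and $\gamma$.

*Step 1.* Apply Lemma 3.3 with $\eta=\mu/(4F)$, and put

$$E_0=f-\frac\mu2-2F\,\pi_\eta\!\left(\frac{f-\mu/2}{2F}\right)^2.$$

The argument of $\pi_\eta$ lies in $[-1,1]$ on $B$ and in $[\eta,1]$ on $B_\epsilon$. Hence

$$\deg E_0=O(Z),\qquad\|E_0\|_B\le Z^{O(1)},\qquad|E_0|\le Z^{O(1)}\tau\ \text{ on }B_\epsilon.$$

*Step 2.* Let $H=\max\{4(\gamma+1),\|g_1\|_B,\dots,\|g_s\|_B\}$ and $\eta'=\epsilon/(8H)$. Put

$$\chi(t)=\frac12+\frac{4H}{\epsilon}\left[\pi_{\eta'}\!\left(\frac{t+7\epsilon/4}{2H}\right)^2-\pi_{\eta'}\!\left(\frac{t+3\epsilon/2}{2H}\right)^2\right].$$

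If $\pi_{\eta'}(y)^2$ were replaced by $|y|$, this function would be $0$ for $t\le-2\epsilon$ and $1$ for $t\ge-5\epsilon/4$. Lemma 3.3 thus gives $\deg\chi=O(Z)$, the bound $|\chi|\le Z^{O(1)}$ on $[-H,H]$, and

$$|\chi|\le Z^{O(1)}\tau\ \text{ on }[-H,-2\epsilon],\qquad|1-\chi|\le Z^{O(1)}\tau\ \text{ on }[-5\epsilon/4,H].$$

Outside $[-5\epsilon/4,H]$ we have $|u|\ge1+\epsilon/(4\gamma+4)$. For $|t|\ge H$ we also have $|u|\ge2|t|/H$. Chebyshev's inequality $|p(t)|\le(2|t|/H)^{\deg p}\max_{[-H,H]}|p|$, valid for $|t|\ge H$, now shows that

$$|1-\chi(t)|\le Z^{O(1)}|u|^{\deg\chi}\qquad\text{for }t\notin[-5\epsilon/4,H].$$

For these $t$, we have $|u|^{\deg\chi}\le\tau|u|^N$ once $N\ge cZ$ with a suitable constant $c$. Therefore

$$(1-\chi(t))^2\le Z^{O(1)}\tau^2(1+u^{2N})\qquad\text{for all }t\in\mathbb R. \tag{3}$$

*Step 3.* Put $E_i=E_0\,\chi(g_1)\cdots\chi(g_i)$. Then $\deg E_i=O(Z)$ and $\|E_i\|_B\le Z^{O(1)}$. A point of $B$ either lies in $B_\epsilon$ or has some $g_i<-2\epsilon$, so $\|E_s\|_B\le Z^{O(1)}\tau$. Telescoping and completing squares give

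$$E_0=E_s+\sum_{i=1}^s(1-\chi(g_i))E_{i-1}\ \succeq\ E_s-\frac12\sum_{i=1}^s\left(\tau E_{i-1}^2+\tau^{-1}(1-\chi(g_i))^2\right).$$

Apply Lemma 3.2 to $E_s$ and to each $E_{i-1}^2$, and substitute $g_i$ in (3). After enlarging $c$, we get

$$f-\mu/2\ \succeq\ E_0\ \succeq\ -Z^c\tau\,W_N\qquad\text{for }N\ge cZ.$$

Now take $\Lambda=c_0\log\Theta$. Then $Z^c\tau\le c_0^c\,\Theta^{2c-c_0}$. If $c_0$ is large enough, this is at most $1/(4\Theta)$ for every $\Theta\ge2$. Since $1/(4\Theta)\le\mu/4$, the theorem follows. ∎

## 4. A criterion for Averkov's polynomial to be a certificate

We now trap a multiple of $f-h_N$ between two power sums that do not depend on $f$.

**Theorem 4.1.** *Let $G$ be proper and let $0\le M<\gamma$.*

1. *There is a constant $C=C(G,\gamma,M)$ such that, for every $f$, every admissible $(\mu,\epsilon)$ and every $N\ge C\Theta\log\Theta$,*
$$P_{M,N}\preceq(\gamma+\epsilon)^{2N}(f-h_N).$$
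2. *For every $f$, every $\epsilon$ and all sufficiently large $N$,*
$$(\gamma+\epsilon)^{2N}(f-h_N)\preceq P_{5\gamma+4,\,N}.$$

*Proof.* (1) Put $\kappa=1/(4\Theta)\le\epsilon/4$ and

$$r(t)=(t-M)^{2N+1}-(t+\kappa)(t-\gamma)^{2N}.$$

By Theorem 3.4,

$$(\gamma+\epsilon)^{2N}(f-h_N)-P_{M,N}\ \succeq\ \sum_{i=1}^s\left(r(g_i)+\frac{\mu}{4s}(\gamma+\epsilon)^{2N}\right).$$

By substitution, it suffices to prove $r\ge-\frac\mu{4s}(\gamma+\epsilon)^{2N}$ on $\mathbb R$. There are three ranges.

For $t\ge\gamma$, two terms of the binomial expansion of $((t-\gamma)+(\gamma-M))^{2N+1}$ give

$$r(t)\ge(t-\gamma)^{2N}\big((2N+1)(\gamma-M)-\gamma-\kappa\big).$$

This is non-negative once $N$ exceeds a constant.

For $t=-a\le-\epsilon/2$, two terms of the expansion of $((a+M)+(\gamma-M))^{2N}$ give

$$r(t)\ge(a+M)^{2N-1}\big(2N(\gamma-M)(a-\kappa)-(M+\kappa)(a+M)\big).$$

Here $a-\kappa\ge\epsilon/4$, so $(a+M)/(a-\kappa)\le1+4(M+1)/\epsilon$. Hence $r(t)\ge0$ for $N\ge C/\epsilon$.

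For $-\epsilon/2\le t\le\gamma$, bounding both terms of $r$ gives

$$r(t)\ge-2(\gamma+1)(\gamma+\epsilon/2)^{2N}\ge-2(\gamma+1)e^{-N\epsilon/(\gamma+1)}(\gamma+\epsilon)^{2N}.$$

This suffices when $N\ge(\gamma+1)\epsilon^{-1}\log(8s(\gamma+1)/\mu)$. All three conditions follow from $N\ge C\Theta\log\Theta$.

(2) Lemma 3.2 gives $f\preceq c\sum_i(1+u_i^{2K})$ for some $c$ and $K$. Put $M'=5\gamma+4$. By (2),

$$(M'-t)^{2N+1}+t(t-\gamma)^{2N}\ \ge\ (M'-t)^{2N+1}+(t-\gamma)^{2N+1}\ \ge\ (\gamma+\epsilon)^{2N}\max\{2,|u|\}^{2N}.$$

For large $N$ we have $\max\{2,|u|\}^{2N}\ge c(1+u^{2K})$ for all $t$. Substitute $t=g_i$ and sum over $i$. ∎

The main result follows. As in Putinar's theorem, it is enough to test one Archimedean polynomial.

**Theorem 4.2.** *For any finite set $G$, the following are equivalent.*

- (a) *$G$ is Averkov-complete.*
- (b) *For some $R,\gamma,\epsilon$, we have $R-\|X\|^2-h_N\in\Sigma$ for all large $N$.*
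- (c) *$G$ is proper, and for some $M\ge0$ we have $P_{M,N}\in\Sigma$ for all large $N$.*

*If* (c) *holds and $\gamma>M$, then there is a constant $C=C(G,\gamma,M)$ such that $f-h_N\in\Sigma$ for every $f$, every admissible $(\mu,\epsilon)$ and every*

$$N\ \ge\ C\left(\frac{dF}\mu+\frac1\epsilon\right)\log\left(\frac{dF}\mu+\frac1\epsilon\right). \tag{4}$$

*Proof.* For (a)⇒(b), choose $R$ with $R-\|X\|^2>0$ on $\mathrm S(G)$.

Under (b), $\|x\|^2$ is bounded above by a polynomial in $g_1(x),\dots,g_s(x)$, so $G$ is proper. Theorem 4.1(2) then gives (c) with $M=5\gamma+4$.

Assume (c). On $\mathrm S(G)$, the inequality $P_{M,N}\ge0$ gives $(g_i-M)^{2N+1}\le(s-1)M^{2N+1}$. So every $g_i$ is bounded there, and $\mathrm S(G)$ is compact by properness. Theorem 4.1(1) gives the last assertion, and hence (a). ∎

**Example 4.3.** In the worst case, (4) is optimal up to the logarithm. Let $G=\{g\}$ with $g=1-x^2$, which satisfies (c) with $M=1$. Let $f=4g+9\epsilon$. The pair $(\epsilon,\epsilon)$ is admissible, and $\Theta=O(1/\epsilon)$. At a point where $g=-4\epsilon$,

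$$f-h_N=-7\epsilon+4\epsilon\left(1+\frac{3\epsilon}{\gamma+\epsilon}\right)^{2N}.$$

So even the non-negativity of $f-h_N$ requires $N\ge\gamma\log(7/4)/(6\epsilon)$.

## 5. Extending Scheiderer's Positivstellensatz to power sums

Individual terms of $P_{M,N}$ may take negative values. The next theorem requires each term to be positive only where its base is largest in absolute value. We work with forms in $Y=(x_0,\dots,x_n)$.

**Theorem 5.1.** *Let $v_1,\dots,v_s$ be forms of degree $D\ge1$ with no common real zero except the origin. Let $a_1,\dots,a_s$ be forms of degree $2k$ such that, for each $i$,*

$$a_i>0\quad\text{on}\quad K_i=\{y\ne0: v_i(y)^2\ge v_j(y)^2\text{ for all }j\}.$$

*Then $\sum_ia_iv_i^{2N}$ is a sum of squares for all sufficiently large $N$.*

*Proof.* We may discard the indices with $v_i=0$. Let $Q_i$ be the set of forms $\sigma_0+\sum_j\sigma_j(v_i^2-v_j^2)$, where the $\sigma_j$ are sums of squares and all summands are forms of the same degree. We regard $K_i$ as a compact subset of $\mathbb P^n(\mathbb R)$, on which $v_i$ does not vanish. Choose $\delta>0$ such that, with $w=\delta\|Y\|^{2D}$,

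$$a_i-\delta\|Y\|^{2k}>0\quad\text{and}\quad v_i^2-w>0\quad\text{on }K_i\text{ for every }i.$$

Steps 1 and 2 give a certificate with slack for each term on its own region $K_i$. Step 3 adds these certificates.

*Step 1.* Fix $i$, and put $v=v_i$ and $a=a_i-\delta\|Y\|^{2k}$. We claim that $av^{2l}\in Q_i$ for all large $l$.

Let $A$ be the algebra of fractions $p/v^r$, where $p$ is a form of degree $rD$. It is finitely generated, and its real points form the set $\{v\ne0\}\subseteq\mathbb P^n(\mathbb R)$. Let $\mathcal M\subseteq A$ be the quadratic module generated by the elements $1-(v_j/v)^2$. It contains $s-\sum_j(v_j/v)^2$. The non-negative set of this element is compact, since $\{sv^2\ge\sum_jv_j^2\}$ is closed in $\mathbb P^n(\mathbb R)$ and misses $\{v=0\}$. By Theorem 2.1(2), $\mathcal M$ contains every element of $A$ that is positive on $K_i$.

Every monomial of large degree is divisible by some $x_j^{2k}$. Hence $v^r=\sum_{j=0}^np_jx_j^{2k}$ for some $r$ and forms $p_j$ of degree $rD-2k$. Put $\omega=\sum_jx_j^{2k}$. For $c\in A$, define

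$$c_j=c+\frac{p_j}{v^r}(a-c\,\omega)\in A,\qquad\text{so that}\qquad\sum_jc_jx_j^{2k}=a.$$

By the Stone–Weierstrass theorem, $c$ can be chosen arbitrarily close to the positive function $a/\omega$ on $K_i$. Then every $c_j$ is positive on $K_i$, so $c_j\in\mathcal M$. Clearing denominators gives $c_jv^{2l}\in Q_i$ for all large $l$. This proves the claim.

*Step 2.* As in Putinar and Vasilescu (1999), consider the algebra of fractions $p/\|Y\|^{2r}$ of degree zero. Its set of real points is the compact space $\mathbb P^n(\mathbb R)$. Apply Theorem 2.1(2) to $(v^2-w)/w$ and the generators $(v^2-v_j^2)/w$. After clearing denominators, we get $w^{l-1}(v^2-w)\in Q_i$ for all large $l$. The identity

$$v^{2l}-w^l=l\,w^{l-1}(v^2-w)+(v^2-w)^2\sum_{j=0}^{l-2}(j+1)\,w^jv^{2(l-2-j)}$$

shows that $v^{2l}-w^l\in Q_i$. With $\Omega=\delta^{l+1}\|Y\|^{2k+2lD}$, it follows that

$$a_iv^{2l}-\Omega=av^{2l}+\delta\|Y\|^{2k}(v^{2l}-w^l)\in Q_i.$$

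Fix one $l$ that works for every $i$. We obtain homogeneous relations

$$a_iv_i^{2l}\ \succeq\ \Omega+\sum_j\sigma_{ij}(v_i^2-v_j^2),\qquad\sigma_{ij}\in\Sigma. \tag{5}$$

*Step 3.* For $x,y\ge0$ we have $x^r(y-x)\le y^{r+1}/(r+1)$. By substitution,

$$v_i^{2r}(v_i^2-v_j^2)\ \succeq\ -\frac{v_j^{2r+2}}{r+1}.$$

Multiply (5) by $v_i^{2r}$ and sum over $i$:

$$\sum_ia_iv_i^{2(l+r)}\ \succeq\ \sum_j\left(\Omega-\frac{v_j^2}{r+1}\sum_i\sigma_{ij}\right)v_j^{2r}.$$

The form $\Omega$ has a positive definite diagonal Gram matrix, so it is an interior point of the cone of sums of squares of its degree. Each of the $s$ forms in parentheses has that degree and tends to $\Omega$ as $r\to\infty$. All of them are therefore sums of squares for large $r$. ∎

**Remark 5.2.** Taking the variables as the $v_i$ shows that $a\cdot(x_0^{2N}+\dots+x_n^{2N})$ is a sum of squares for every positive definite form $a$ and all large $N$.

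## 6. Computing certificates with Averkov's multipliers

### 6.1. A test on the leading forms

Let $D=\max_i\deg g_i\ge1$. Let $\bar g_i$ be the homogeneous component of $g_i$ of degree $D$, which is zero if $\deg g_i<D$. Define

$$\phi_G(x)=\max_i\bar g_i(x)+\min_i\bar g_i(x).$$

**Theorem 6.1.**

1. *If $\phi_G<0$ on the unit sphere, then $G$ is Averkov-complete.*
2. *If $\phi_G(x)>0$ for some $x$, then for all $f,\gamma,\epsilon$ the polynomial $f-h_N$ is unbounded below for all large $N$.*

*Proof.* (1) The degree $D$ is even, since otherwise $\phi_G$ would be an odd function. We have $\min_i\bar g_i<0$ on the sphere, so $G$ is proper.

Let $g_i^h=x_0^Dg_i(X/x_0)$ and $v_i=Mx_0^D-g_i^h$. On the unit sphere of $\mathbb R^{n+1}$, consider

$$\max_iv_i+\min_iv_i=2Mx_0^D-\left(\max_ig_i^h+\min_ig_i^h\right).$$

This is positive on a fixed neighborhood of $\{x_0=0\}$ for every $M\ge0$. It is therefore positive on the whole sphere for large $M$. For such $M$ the $v_i$ have no common real zero except the origin, and $v_i>0$ wherever $|v_i|$ is maximal. Apply Theorem 5.1 with $a_i=v_i$ and set $x_0=1$. This gives condition (c) of Theorem 4.2.

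(2) The number $\max_i\bar g_i(x)$ is positive and exceeds the absolute value of every negative $\bar g_j(x)$. Hence $\sum_i\bar g_i(x)^{2N+1}>0$ for large $N$. Then $t\mapsto h_N(tx)$ has degree $(2N+1)D>\deg f$ and a positive leading coefficient. ∎

**Example 6.2.** Let $G=\{1-2x^2+y^2,\ 1+x^2-2y^2\}$. Both generators are unbounded above and have unbounded non-negative sets. Nevertheless $\phi_G=-x^2-y^2$, so $G$ is Averkov-complete.

The test is silent when the maximum of $\phi_G$ on the sphere is zero. The next subsection shows that both outcomes then occur.

### 6.2. Monogenic quadratic modules and polytopes

**Theorem 6.3.** *Let $\mathrm S(g)$ be compact, and put $g^*=\sup g$. The following are equivalent.*

- (a) *$\{g\}$ is Averkov-complete.*
- (b) *$R-\|X\|^2-\sigma(g)\,g\in\Sigma$ for some $R$ and some univariate sum of squares $\sigma$.*
- (c) *$\{g\}$ is proper, and for some $M$ an odd power of $M-g$ is a sum of squares.*
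- (d) *$\{g\}$ is proper, and for every $M>g^*$ an odd power of $M-g$ is a sum of squares.*

*In this case every $\gamma>\max\{0,g^*\}$ can be used in* (1).

*Proof.* Call $M$ *good* if $(M-g)^k\in\Sigma$ for some odd $k$. All higher odd powers then lie in $\Sigma$. Every larger $M$ is also good, by substitution. So Theorem 4.2 gives (d)⇒(a) and the last assertion. The implication (a)⇒(b) is clear.

(b)⇒(c). Properness follows from $\|x\|^2\le R-\sigma(g(x))g(x)$. Since $\sigma\ne0$, we can write $R-t\sigma(t)=\lambda(p(t)-t^k)$ with $\lambda>0$, $k$ odd and $\deg p<k$. By (2), for large $M$,

$$(M-t)^k+t^k\ge\tfrac M2\max\{M/2,|t|\}^{k-1}\ge p(t)\qquad\text{for all }t.$$

Hence $\lambda(M-g)^k\succeq R-\sigma(g)g\succeq0$.

(c)⇒(d). We show that if $0<c<M-g^*$ and $M+c$ is good, then $M$ is good. This forces the infimum of the good values to be $g^*$.

Put $v=M-g$, so that $(v+c)^k\in\Sigma$ for some odd $k$. Choose $b$ with $c<b<M-g^*$. Apply Theorem 3.4 to the generator $b-v$, with $\gamma=b$, $f=-1$ and $\mu=1$. For small $\epsilon$ the set $B_\epsilon$ is empty, so this pair is admissible. We obtain $v^{2N}\succeq b^{2N}$ for some $N\ge1$.

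Let $A=\mathbb R[X][1/v]$ and $y=1/v$. Both $1-(by)^{2N}$ and $y(1+cy)^k$ are sums of squares in $A$. We finish with a Bézout identity with positive coefficients, as in Kuhlmann, Marshall and Schwartz (2005).

On $J=[-1/b,1/b]$, approximate the positive function $(1-ct)/(1+ct)^k$ in the $C^1$ norm by a polynomial $\alpha$ with $\alpha(0)=1$. By the mean value theorem, the polynomial

$$\beta(t)=\frac{1-\alpha(t)(1+ct)^k}{t}$$

is then uniformly close to $c$ on $J$. Thus $\alpha$ and $\beta$ are positive on $J$. By Theorem 2.1(2) they lie in $\mathrm{QM}(1-(bt)^{2N})$, so $\alpha(y)$ and $\beta(y)$ are sums of squares in $A$. The same is therefore true of

$$y=\alpha(y)\cdot y(1+cy)^k+\beta(y)\,y^2.$$

Multiplying by a high even power of $v$ shows that $M$ is good. ∎

**Example 6.4.** The benchmark generator $g=10-x^2-y^4-z^8$ of Shang et al. (2025) is proper, and $10-g\in\Sigma$. So it is Averkov-complete, and Lasserre's step can be omitted for every input polynomial.

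In contrast, let

$$g=1-x^2-y^2-z^2-(x^4y^2+x^2y^4+z^6-3x^2y^2z^2).$$

The Motzkin form in parentheses is non-negative, so $\{g\}$ is proper and $\mathrm S(g)$ is compact. No odd power of the Motzkin form is a sum of squares (Blekherman, Kozhasov and Reznick, 2024), and the leading form of a sum of squares is a sum of squares. Hence (c) fails, and so does (b).

Take $\gamma>2$ and an admissible pair for $f$. Theorem 4.1(1), with $M=2$, shows that $f-h_N$ is strictly positive on $\mathbb R^3$ for large $N$. Yet it is not a sum of squares once $6(2N+1)>\deg f$. For this generator a second step is necessary.

**Proposition 6.5.** *Let $g_i=b_i-\ell_i$ with linear forms $\ell_i$, and suppose that $\mathrm S(G)$ is a non-empty polytope. Then $G$ is Averkov-complete if and only if each linear form $\ell$ occurs among $\ell_1,\dots,\ell_s$ as often as $-\ell$.*

*Proof.* If $P_{M,N}\in\Sigma$, then its component $\sum_i\ell_i^{2N+1}$ of odd top degree vanishes. Suppose this holds for all large $N$. Evaluate at a point $x$ where distinct forms among the $\pm\ell_i$ take distinct values. The sequences $(c^{2N+1})_{N\ge N_0}$, for distinct $c>0$, are linearly independent. So each value $c$ occurs among the $\ell_i(x)$ as often as $-c$, which is the stated symmetry.

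Conversely, $G$ is proper because the $\ell_i$ span the dual space. Take $M\ge\max\{0,b_1,\dots,b_s\}$. Under the symmetry, $P_{M,N}$ is a sum of non-negative constants and of pairs

$$(M-b_i+\ell)^{2N+1}+(M-b_j-\ell)^{2N+1}.$$

Each pair lies in $\Sigma$ by (2) and substitution. Theorem 4.2 applies. ∎

So the usual description of a cube is Averkov-complete, while the three edge inequalities of a triangle are not.

### 6.3. Multipliers that do not depend on the input polynomial

Let $\mathrm{QM}(G)$ be Archimedean, and fix an identity $R-\|X\|^2=\tau_0+\sum_i\tau_ig_i$ with $R>0$ and $\tau_i\in\Sigma$. Choose $k$ with $2k>\max_i\deg g_i$, and put

$$\theta=\sum_{j=0}^{k-1}R^j\|X\|^{2(k-1-j)}\in\Sigma,\qquad g_0=R^k-\|X\|^{2k}=\theta\cdot(R-\|X\|^2).$$

**Corollary 6.6.** *Fix a sufficiently large $\gamma$. For $N\ge2$, put $\epsilon_N=(\log N)^2/N$ and*

$$\sigma_{i,N}=\left(\frac{g_i-\gamma}{\gamma+\epsilon_N}\right)^{2N}+\theta\,\tau_i\left(\frac{g_0-\gamma}{\gamma+\epsilon_N}\right)^{2N}.$$

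*Then every $f>0$ on $\mathrm S(G)$ satisfies $f-\sum_{i=1}^s\sigma_{i,N}\,g_i\in\Sigma$ for all sufficiently large $N$.*

*Proof.* The set $G_0=G\cup\{g_0\}$ has $\mathrm S(G_0)=\mathrm S(G)$ and $\phi_{G_0}(x)=-\|x\|^{2k}$. By Theorem 6.1 it satisfies Theorem 4.2(c) for some $M$. Let $\gamma>M$.

For fixed $f$, there is a $\mu$ such that $(\mu,\epsilon_N)$ is admissible for all large $N$. Then $\Theta\log\Theta=O(N/\log N)$, so (4) eventually holds. Hence $f-h_N\in\Sigma$, where $h_N$ is formed from $G_0$ and $\epsilon_N$. Finally,

$$f-\sum_{i=1}^s\sigma_{i,N}\,g_i=(f-h_N)+\theta\,\tau_0\left(\frac{g_0-\gamma}{\gamma+\epsilon_N}\right)^{2N}\in\Sigma.\qquad∎$$

**Remark 6.7.** In the positive cases of this section, the proofs also decompose the remainder $\sigma_0$ into squares. They start from finitely many relations that are independent of $f$, such as Lemma 3.1 and (5). Every further relation comes from an explicit identity or from substitution. The only decompositions that depend on $f$ are therefore those of non-negative univariate polynomials and binary forms.

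## 7. Future work

Three questions remain open here. (1) When the maximum of $\phi_G$ on the sphere is zero, the criterion of Theorem 4.2 is exact but involves infinitely many exponents, and we do not know whether it is decidable. (2) We do not know whether the logarithm in (4) is needed. (3) We have not estimated the constant $C$ in terms of $G$, nor implemented the decomposition of Remark 6.7, so its practical value is untested.
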